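\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Sq}{\mathcal S_q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
\textbf{\LARGE Local maximizers of the smooth modularity total variation detect communities in sparse networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
Total variation methods for community detection maximize a nonconvex function $TV_Q^p$, and their analysis has been limited to convergence to stationary points. We prove that local optimization of this function recovers planted communities. We consider $TV_Q^p$ on an $\ell^q$ sphere, for the two-community stochastic block model with large bounded degree and signal-to-noise ratio $\lambda$. For all $3/2<p<2\le q<\infty$ and all large $\lambda$, every local maximizer above an arbitrarily low level has a level set correlated with the communities. For $p$ and $q$ near $2$ the result extends to every $\lambda>1$, which is the information-theoretic threshold. All these local maximizers are then nearly global, and their squared overlap with the communities is at least $1-\lambda^{-2}-\eta$, for any prescribed $\eta>0$. In the linear case $p=q=2$ the overlap tends to zero for every $\lambda$. An ascent method attains our guarantees in polynomial time. The main tool is an anticoncentration theorem for the entries of nonlinear modularity eigenvectors.

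\bigskip
\noindent\textbf{MSC subject classifications.} 05C80. 90C26. 91D30. 47J10.

\section{Introduction}
A community in a network is a group of nodes that share more edges than their degrees would suggest. The modularity of Newman and Girvan \cite{NG} measures this excess, and much of the work on community detection consists of ways to maximize it approximately. The linear spectral method \cite{Newman} uses the leading eigenvector of the modularity matrix. Nonlinear methods replace the quadratic form of that matrix by a total variation \cite{HLPB,BBTB,TMH,CRT}. They find better communities in experiments, but their objective is not concave, so that one can only expect to compute a local maximizer. This paper asks whether such a point carries information about the communities.

We first fix the notation. Let $G$ be a simple graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$, degree vector $\mathbf d=(d_i)$ and volume $\vol G=\sum_i d_i$. Products and functions of vectors are taken entrywise, and $\av{u}=\frac1n\sum_i u_i$. For $q\ge2$ let $\Sq=\{x\in\R^n:\av{|x|^q}=1\}$. Note that $\av{x^2}\le1$ on $\Sq$.

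\begin{definition}[Smooth modularity total variation \cite{CRT}]
For $p>1$,
\[
TV_Q^p(x)=\frac12\sum_{ij}\Big(\frac{d_id_j}{\vol G}-A_{ij}\Big)|x_i-x_j|^p .
\]
\end{definition}

Cristofari, Rinaldi and Tudisco \cite{CRT}, building on \cite{TMH}, showed that for $p=1$ the maximum over a box gives a set of largest modularity. They then passed to $p>1$ and designed a first-order method whose limit points are stationary. We smooth the box as well, and study
\begin{equation}\label{prob}
\max\ \{TV_Q^p(x):x\in\Sq\}.
\end{equation}
Equivalently, we maximize $TV_Q^p(x)/\|x\|_q^p$. The critical points of this quotient are nonlinear modularity eigenvectors. The choice $p=q=2$ is the linear method, and $q=\infty$ corresponds to \cite{CRT}. The choice $q=p/(p-1)$ is the quotient $r_p^*$ of Tudisco, Mercado and Hein, who proposed its study for general $p$ \cite[Section 3.3]{TMH}.

\begin{definition}[Stochastic block model]
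Let $\sigma\in\{\pm1\}^n$ with $\av\sigma=0$, and let $\lambda\ge1$. Each pair $ij$ is an edge independently with probability $(d+\lambda\sqrt d\,\sigma_i\sigma_j)/n$. A statement holds \emph{for large degree} if there is $d_0$, depending on all the fixed parameters, such that for each fixed $d\ge d_0$ its probability tends to $1$ as $n\to\infty$.
\end{definition}

We measure the information in $x$ by
\[
\ov(x)=|\av{\sigma x}|,\qquad \delta(x)=\max_t|\av{\sigma\one_{\{x>t\}}}| .
\]
The best level set of $x$ classifies a fraction $\frac12+\delta(x)$ of the nodes correctly.

No estimator beats random guessing below the Kesten--Stigum threshold $\lambda=1$ \cite{MNS1}. Above it, methods designed for the model succeed at every degree \cite{Mas,MNS2,BLM,DM}, and semidefinite programming succeeds for large degree \cite{MS}. The linear modularity method is disrupted by nodes of high degree \cite{Krz}.

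Less is known about local optimization. The consistency theorem of \cite{BC} concerns global maximizers of modularity. Local moves succeed from a random bisection when the signal is much stronger than here \cite{CKMS}, and they can be trapped when there are three or more communities \cite{OGP}. Glauber dynamics succeeds for a large constant $\lambda$ \cite{LMRRW}. The results closest to ours concern the Burer--Monteiro method, which assigns a unit vector in $\R^k$ to each node. Its local maximizers are informative for $k=2$ when $\lambda>8$ \cite{BBV}. For every $\lambda>1$, Mei, Misiakiewicz, Montanari and Oliveira \cite[Theorem 6]{MMMO} obtain an unspecified positive overlap for large degree and large rank $k\ge k_*(\lambda)$. We know of no such result for a total variation objective.

There is a specific obstacle. For $p<2$, an edge $ij$ adds a negative curvature of order $|x_i-x_j|^{p-2}$, which is unbounded. Edges whose endpoints are nearly tied could therefore block the ascent direction created by the communities. For this reason the result does not follow by continuity in $p$, or by concentration of the Hessian uniformly in $x$. In other nonsmooth problems, singularities do create spurious local optima \cite{WDJ}.

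We make three contributions.

\textbf{1.} Theorem~\ref{thm:main} shows that the local maximizers of \eqref{prob} detect the communities. This holds for all $3/2<p<2$ when $\lambda$ is large, and for every $\lambda>1$ when $p<2\le q$ are near $2$. In the latter case the local maximizers are nearly global, and they satisfy $\ov(x)^2\ge1-\lambda^{-2}-\eta$. Compared with \cite{MMMO}, the threshold is reached with one variable per node and with an explicit overlap. The theorem covers all local maximizers of value at least $\varepsilon n\sqrt d$, where $\varepsilon>0$ is arbitrary. The global maximum has order $n\sqrt d$.

\textbf{2.} Proposition~\ref{prop:reg} removes the obstacle described above. It shows that the eigenvector equation forces most entries of a solution to be spread out, and separated from the entries of their neighbours, down to a scale much smaller than $1/d$. This holds simultaneously for all approximate solutions above the same level.

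\textbf{3.} Theorem~\ref{thm:alg} gives a polynomial-time ascent method for \eqref{prob} with the same guarantees. It uses no spectral initialization and removes no nodes.

Section~\ref{sec:main} proves the main theorem and compares it with the linear case. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:concl} lists what remains open. The proof of Proposition~\ref{prop:reg} is in Appendix~\ref{app}.

\section{Community recovery via local maximizers}\label{sec:main}
Throughout, $\alpha=2-p$ and $\Theta(\lambda)=\lambda+1/\lambda$. We take $d\ge4\lambda^2$, so that all edge probabilities lie in $[\frac d{2n},\frac{3d}{2n}]$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise. Put
\[
B=\frac1{\sqrt d}\Big(A-\frac{\mathbf d\mathbf d^\top}{\vol G}\Big),\qquad
F(x)=\frac{TV_Q^p(x)}{\sqrt d}=-\frac12\sum_{ij}B_{ij}|x_i-x_j|^p .
\]
Note that $B\one=0$, and that $B_{ij}\le0$ if $ij$ is not an edge.

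\subsection{Optimality conditions}
For $x\in\Sq$ with $F(x)>0$, let $\mu=pF(x)/n$ and $\Phi(y)=F(y)-\frac\mu q\|y\|_q^q$. Concavity of $a\mapsto a^{p/q}$ gives
\begin{equation}\label{eq:lagr}
F(y)-\av{|y|^q}^{p/q}F(x)\ \ge\ \Phi(y)-\Phi(x)\qquad(y\in\R^n).
\end{equation}
For an even kernel $\kappa$ define
\[
H_{\kappa,x}[v]=-\frac12\sum_{ij}B_{ij}\kappa(x_i-x_j)(v_i-v_j)^2
=\sum_{ij}B_{ij}\kappa(x_i-x_j)(v_iv_j-v_i^2).
\]
Let $\kappa_0(t)=\max(|t|,d^{-2})^{-\alpha}$. Let $U(x)$ be the set of nodes $i$ that have no neighbour $j$ with $|x_i-x_j|\le d^{-2}$.

\begin{definition}[Almost stable point]
A point $x\in\Sq$ with $F(x)>0$ is almost stable if
\begin{gather}
\|\nabla\Phi(x)\|_1\le n/d^2,\label{S1}\\
p(p-1)H_{\kappa_0,x}[v]\le\mu(q-1)\sum_i|x_i|^{q-2}v_i^2+\frac{\|v\|_2^2}d
\quad\text{for all $v$ supported on }U(x).\label{S2}
\end{gather}
\end{definition}

\begin{lemma}\label{lem:ascent}
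Fix $3/2<p<2\le q$ and $d\ge1$. There is $a=a(q)$ such that the following holds for large $n$. Let $x\in\Sq$ have $F(x)>0$ and fail to be almost stable. Put $w=\sign\nabla\Phi(x)$ if \eqref{S1} fails, and otherwise let $w$ be a unit vector violating \eqref{S2}. Then, for every $0<t\le n^{-a}$, one of the points $x\pm tw$, rescaled to $\Sq$, has value at least $F(x)+t^2/(8d)$. In particular, every local maximizer of \eqref{prob} with positive value is almost stable.
\end{lemma}

\begin{proof}
By \eqref{eq:lagr} it suffices to increase $\Phi$ by $t^2/(4d)$. Near $x$, the gradient of $\Phi$ is $\frac12$-H\"older with constant $n^{O(1)}$. If \eqref{S1} fails, the increase is therefore at least $tn/d^2-n^{O(1)}t^{3/2}$, which is enough.

Otherwise consider $\Phi(x+tw)+\Phi(x-tw)-2\Phi(x)$. A pair $\{i,j\}$ contributes $-p(p-1)t^2B_{ij}(w_i-w_j)^2$ times an average of $|u|^{-\alpha}$ over $|u-(x_i-x_j)|\le2t$. This average is at least $\kappa_0(x_i-x_j)-O_d(t)$. If $ij$ is an edge with $w_i\ne w_j$, then $|x_i-x_j|>d^{-2}$, and the average is $\kappa_0(x_i-x_j)+O_d(t)$. For the non-edges we have $-B_{ij}\ge0$. The penalty contributes at least $-t^2\mu(q-1)\sum_i(|x_i|+t)^{q-2}w_i^2$. For $a$ large enough, the second difference is thus at least $t^2/(2d)$.
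\end{proof}

\subsection{Estimates for the modularity matrix}
Write $B=\frac\lambda n\sigma\sigma^\top+W$. Let $W^\circ=(A-\E A)/\sqrt d$ and $\Pi=I-\frac1n\one\one^\top$. From $B=\Pi B\Pi$ we get
\begin{equation}\label{eq:W}
W=\Pi W^\circ\Pi-Z,\qquad
Z=\frac{(\Pi\mathbf d)(\Pi\mathbf d)^\top}{\sqrt d\,\vol G}+\frac{\sqrt d+\lambda}n\,\Pi\succeq0 .
\end{equation}
With high probability $\|\Pi\mathbf d\|_2^2\le2dn$ and $\vol G\ge dn/2$, and then $\sum_{ij}|Z_{ij}|\le Cn/\sqrt d$.

\begin{lemma}\label{lem:bern}
Let $\mathcal P_1,\mathcal P_2,\dots$ be deterministic families of matrices with $\log|\mathcal P_k|\le Ckn$. With high probability,
\begin{equation}\label{eq:bern}
\Big|\sum_{ij}W_{ij}P_{ij}\Big|\le C'\Big(\sqrt k\,\|P\|_F+\frac{kn}{\sqrt d}\max_{ij}|P_{ij}|\Big)
\qquad(k\ge1,\ P\in\mathcal P_k).
\end{equation}
Also, with high probability the following holds for every equivalence relation $\sim$ on $V$ and all $u,v\in[-1,1]^n$. If there are at most $N$ classes, and at most $\rho n^2$ pairs $i\sim j$ have $u_iv_j\ne0$, then
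\begin{equation}\label{eq:cell}
\Big|\sum_{i\sim j}u_iv_jW_{ij}\Big|\le C'n\Big(\sqrt{\rho\log 2N}+\frac{\log 2N}{\sqrt d}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The entries of $W^\circ$ are bounded by $d^{-1/2}$ and have variance at most $2/n$. Replacing $P$ by $\Pi P\Pi$ does not increase the Frobenius norm, and it multiplies the largest entry by at most $4$. Bernstein's inequality, a union bound and \eqref{eq:W} give \eqref{eq:bern}. For \eqref{eq:cell}, bilinearity reduces the claim to $u,v\in\{0,\pm1\}^n$ with the same supports. There are at most $(9N)^n$ choices of $u$, $v$ and $\sim$.
\end{proof}

The next lemma is a comparison with a Gaussian matrix, in the manner of \cite{Cha,DMS,MS}. Let $X$ be a GOE matrix with off-diagonal variance $1/n$. We use the fact that, for $\lambda'\ge1$ and a unit vector $e$, the largest eigenvalue of $X+\lambda'ee^\top$ tends to $\Theta(\lambda')$ in probability \cite{FP,CDF}.

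\begin{lemma}\label{lem:gauss}
Fix $1\le\lambda'\le\lambda$ and $\eta>0$. For large degree,
\begin{equation}\label{eq:gauss}
u^\top Bu\le\Theta(\lambda')\|\Pi u\|_2^2+(\lambda-\lambda')n\av{\sigma u}^2+\eta n
\qquad(u\in[-1,1]^n).
\end{equation}
If $\lambda>1$, there is $L=L(\lambda,\eta)\ge1$ such that, for large degree, some $v\in[-L,L]^n$ has $\av{v^2}\le1$ and $v^\top Bv\ge(\Theta(\lambda)-\eta)n$.
\end{lemma}

\begin{proof}
For a deterministic set $\mathcal C\subseteq[-L,L]^n$ and a bounded function $\varphi$, let
\[
\mathcal M(Y)=\sup_{u\in\mathcal C}\,\big[u^\top\Pi Y\Pi u+\varphi(u)\big].
\]
We claim that $|\mathcal M(W^\circ)-\mathcal M(X)|\le\eta n/4$ for large degree. Inside the quadratic form, round $u$ to a grid of mesh $t$. By \eqref{eq:W}, \eqref{eq:cell} and $\|X\|\le3$, this changes both quantities by at most $CLtn$. What remains is a maximum of $(CL/t)^n$ affine functions of $Y$ with coefficients $O(L^2)$. Its variance is $O(n)$ by the Efron--Stein inequality, so it suffices to compare expectations.

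Replace the maximum by $b^{-1}\log\sum\exp(b\,\cdot)$, at a cost of $nb^{-1}\log(CL/t)$. The second and third derivatives in one entry are $O_L(b)$ and $O_L(b^2)$. Moreover,
\[
\sum_{i<j}\Big|\operatorname{Var}W^\circ_{ij}-\frac1n\Big|\le\frac{C\lambda n}{\sqrt d},\qquad
\sum_{i<j}\E|W^\circ_{ij}|^3\le\frac{Cn}{\sqrt d}.
\]
Exchanging the entries one at a time changes the expectation by $O_{L,\lambda}(b^2n/\sqrt d)+o(n)$. Taking $t$ small and $b=d^{1/8}$ proves the claim.

For \eqref{eq:gauss}, take $\mathcal C=[-1,1]^n$ and $\varphi(u)=\lambda'n\av{\sigma u}^2-\Theta(\lambda')\|\Pi u\|_2^2$. The restriction of $\Pi X\Pi$ to $\one^\perp$ is a GOE matrix, so $\mathcal M(X)\le o(n)$. Now use $Z\succeq0$.

For the second statement, let $v$ be a leading eigenvector of $\Pi X\Pi+\frac\lambda n\sigma\sigma^\top$ with $\av{v^2}=1$. Its component in $\{\one,\sigma\}^\perp$ has a uniformly distributed direction, so $\av{v^4}\le C$ with high probability. Clipping $v$ at $\pm L$ therefore moves it by at most $C\sqrt n/L$. Choose $L$ large and apply the claim with $\mathcal C=\{u\in[-L,L]^n:\av{u^2}\le1\}$ and $\varphi(u)=\lambda n\av{\sigma u}^2$. The matrix $Z$ costs at most $CL^2n/\sqrt d$.
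\end{proof}

To pass from bounded vectors to arbitrary ones we use the classical formula
\begin{equation}\label{eq:nu}
|t|^p=\int_0^\infty(1-\cos\omega t)\,\nu(d\omega),\qquad
\nu(d\omega)=\frac{c_p\,d\omega}{\omega^{1+p}},
\end{equation}
where $c_p=\frac2\pi\Gamma(p+1)\sin\frac{\pi p}2\le2\alpha$. Let
\[
\mathcal E(x)=\frac12\int_0^\infty|\av{\sigma e^{\mathrm i\omega x}}|^2\,\nu(d\omega).
\]
Up to a factor, this is the energy distance \cite{SR} between the values of $x$ on the two communities.

\begin{lemma}\label{lem:energy}
Fix $1<p<2$, $1\le\lambda'\le\lambda$ and $\eta>0$. For large degree, every $x$ with $\av{x^2}\le1$ satisfies
\begin{equation}\label{eq:energy}
\frac{F(x)}n\le\frac{\Theta(\lambda')}{2n^2}\sum_{ij}|x_i-x_j|^p+(\lambda-\lambda')\mathcal E(x)+\eta .
\end{equation}
The first term on the right is at most $\Theta(\lambda')$. Moreover,
\begin{equation}\label{eq:E}
\mathcal E(x)\le\ov(x)^2+C\alpha,\qquad \mathcal E(x)\le32\sqrt{\delta(x)} .
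\end{equation}
\end{lemma}

\begin{proof}
Let $u_\omega=\cos\omega x$ and $v_\omega=\sin\omega x$. By \eqref{eq:nu} and $B\one=0$,
\[
F(x)=\frac12\int_0^\infty\big(u_\omega^\top Bu_\omega+v_\omega^\top Bv_\omega\big)\,\nu(d\omega).
\]
We also have $\|\Pi u_\omega\|_2^2+\|\Pi v_\omega\|_2^2=\frac1n\sum_{ij}(1-\cos\omega(x_i-x_j))$. On $[\omega_0,\infty)$, which has finite $\nu$-measure, apply \eqref{eq:gauss} with a small enough tolerance. This gives \eqref{eq:energy}, provided that $(0,\omega_0)$ contributes at most $\eta n/2$ for some $\omega_0$ independent of $d$.

To see this, put $\gamma_S=\log(e^2n/|S|)$. Bernstein's inequality, Chernoff's bound for the volume of $S$, and union bounds show that, with high probability, for all sets with $1\le|S|\le|T|$,
\[
|\one_S^\top W^\circ\one_T|\le C\min\Big(\sqrt{|S||T|}+\frac{|T|\gamma_T}{\sqrt d},\ \sqrt d\,|S|\gamma_S\Big)
\le C\sqrt{|S||T|}\,\gamma_S\gamma_T .
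\]
Let $\|w\|_\infty\le4$ and $\av{w^2}\le\omega^2\le1$. At most $n\min(1,\omega^2/t^2)$ entries of $w$ exceed $t$ in modulus, and $\sqrt{|S|}\,\gamma_S$ increases with $|S|$. Writing $w=\int_0^4(\one_{\{w>t\}}-\one_{\{w<-t\}})\,dt$, we obtain
\[
|w^\top W^\circ w|\le Cn\omega^2\log^4(e/\omega).
\]
This applies to $\Pi u_\omega=\Pi(u_\omega-\one)$ and to $\Pi v_\omega$. By \eqref{eq:W}, the interval $(0,\omega_0)$ contributes at most $Cn\int_0^{\omega_0}\omega^{1-p}(\lambda+\log^4(e/\omega))\,d\omega$. The integral converges because $p<2$, so \eqref{eq:energy} follows. The bound on its first term is Jensen's inequality.

The first bound in \eqref{eq:E} follows from $|\av{\sigma e^{\mathrm i\omega x}}|\le\min(1,\omega\ov(x)+\omega^2/2)$ and $c_p\le2\alpha$. For the second, let $g$ be any monotone function of $x$. Since $\av\sigma=0$,
\begin{equation}\label{eq:mono}
\int_\R|\av{\sigma\one_{\{g>t\}}}|\,dt\le\int_\R\min\Big(\delta(x),\frac{\av{g^2}}{t^2}\Big)dt=4\sqrt{\delta(x)\av{g^2}} .
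\end{equation}
The left side bounds both $|\av{\sigma g}|$ and $|\av{\sigma e^{\mathrm i\omega g}}|/\omega$. Take $g=x$ and use $\int\min(1,a^2\omega^2)\,\nu(d\omega)\le4a^p$.
\end{proof}

In particular, for large degree, all $x\in\Sq$ satisfy
\begin{equation}\label{eq:crude}
F(x)/n\le\min\big(3\lambda,\ 3+32\lambda\sqrt{\delta(x)}\big).
\end{equation}

\subsection{The recovery theorem}
Let $3/2<p<2$, and let $x\in\Sq$ have $F(x)\ge\varepsilon n$. Take a median $m$ of its entries, so that $|m|\le\sqrt2$. Define $\tau>0$ and $z$ by
\[
x=m\one+\tau z,\qquad\av{|z|^{2-2\alpha}}=1 .
\]
Then $\av{|z|}\le1$ and $\tau\le\av{(x-m)^2}^{1/2}\le3$. By Cauchy--Schwarz, $\av{|x-m|^p}\le3\tau^{1-\alpha}$. Hence \eqref{eq:energy}, with $\lambda'=\lambda$ and $\eta=\varepsilon/2$, gives
\begin{equation}\label{eq:tau}
0<\tau_0\le\tau\le3,\qquad\av{z^2}\le9/\tau_0^2,
\end{equation}
where $\tau_0$ does not depend on $d$, $n$ or $x$. For any vector $w$ let $\rho^w_i(r)=\frac1n|\{j:|w_j-w_i|\le r\}|$.

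\begin{proposition}\label{prop:reg}
Fix $0<\alpha_1<1/2$, $q_1\ge2$, $\Lambda\ge1$ and $0<\theta<1$. Put
\[
\zeta=\tfrac12-\alpha_1,\qquad\ell_*=\lfloor(1+\zeta)\log_2d\rfloor,\qquad s_*=2^{-\ell_*}.
\]
There are $K,M\ge1$, depending only on $\alpha_1,q_1,\Lambda,\theta$, with the following property. Let $0<\alpha\le\alpha_1$, $2\le q\le q_1$, $\lambda\ge1$ and $\varepsilon>0$. Call $x\in\Sq$ \emph{admissible} if it satisfies \eqref{S1}, $F(x)\ge\varepsilon n$, and
\begin{equation}\label{eq:alt}
\lambda\le\Lambda\quad\text{or}\quad\delta(x)\le\lambda^{-2M-2}.
\end{equation}
For large degree, every admissible $x$ has a set $U$ of at least $(1-\theta)n$ nodes such that, for all $i\in U$,
\begin{enumerate}
\item[(i)] $|z_i|\le K$, and $\rho_i^z(r)\le Kr^{1-\zeta}$ for all $r\ge s_*$;
\item[(ii)] $|z_i-z_j|>s_*$ for every neighbour $j$ of $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
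The proof is given in Appendix~\ref{app}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $3/2<p<2\le q<\infty$ and $\varepsilon>0$. Let $\mathcal X$ be the set of almost stable points with $TV_Q^p(x)\ge\varepsilon n\sqrt d$. It contains every local maximizer of \eqref{prob} above this level.
\begin{enumerate}
\item[(a)] There is $C_0=C_0(p,q)$ such that, if $\lambda\ge C_0$, then for large degree every $x\in\mathcal X$ has $\delta(x)\ge\lambda^{-C_0}$.
\item[(b)] For all $\lambda>1$ and $\eta>0$ there is $\gamma=\gamma(\lambda,\eta)>0$ such that, if $p>2-\gamma$ and $q<2+\gamma$, then for large degree every $x\in\mathcal X$ has
\[
\ov(x)^2\ge1-\frac1{\lambda^2}-\eta,\qquad F(x)\ge\max_{\Sq}F-\eta n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The statement on local maximizers is Lemma~\ref{lem:ascent}. We begin with estimates common to both parts. Let $x\in\mathcal X$ be admissible, let $U$ be given by Proposition~\ref{prop:reg}, and let $v$ be supported on $U$ with $\av{v^2}\le1$ and $\|v\|_\infty\le L$, where $L\ge1$. Constants may now depend on $K$, $L$, $\alpha_1$ and $q_1$.

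Let $\Delta_r(t)=(1-|t|/r)_+$ and
\[
\kappa(t)=\int_{s_*}^\infty\Delta_r(t)\,\varpi(dr),\qquad\varpi(dr)=\alpha(1+\alpha)r^{-1-\alpha}dr .
\]
Then $\kappa(t)=|t|^{-\alpha}$ for $|t|\ge s_*$, and $\kappa(t)\le\max(|t|,s_*/e)^{-\alpha}$ for all $t$. Since $s_*\ge d^{-3/2}$, \eqref{eq:tau} gives $\tau s_*>ed^{-2}$ for large $d$. So $U\subseteq U(x)$, and $\kappa_0(\tau t)\ge\tau^{-\alpha}\kappa(t)$, with equality for $|t|\ge s_*$. By (ii), equality holds on every edge that meets $U$. Non-edges have $-B_{ij}\ge0$, and hence $H_{\kappa_0,x}[v]\ge\tau^{-\alpha}H_{\kappa,z}[v]$. H\"older's inequality gives $\av{|x|^{q-2}v^2}\le\av{|v|^q}^{2/q}\le L^{q-2}$. Thus \eqref{S2} implies
\begin{equation}\label{eq:upper}
\int_{s_*}^\infty H_{\Delta_r,z}[v]\,\varpi(dr)=H_{\kappa,z}[v]\le\frac{3^\alpha}{1-\alpha}\Big((q-1)L^{q-2}F(x)+\frac nd\Big).
\end{equation}

Let $N_r$ be the part of $H_{\Delta_r,z}[v]$ that comes from $W$. The number $\Delta_r(z_i-z_j)$ is the probability that $z_i$ and $z_j$ lie in the same cell of a uniformly shifted grid of mesh $r$. Only the at most $2K/r+2$ cells that meet $[-K,K]$ contribute, so the other cells can be merged. By \eqref{eq:cell} and (i),
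\[
|N_r|\le Cn\Big(r^{(1-\zeta)/2}\sqrt{\log(e/r)}+\frac{\log(e/r)}{\sqrt d}\Big)\qquad(s_*\le r\le1).
\]
Since $\alpha_1<1/2$, we have $(1-\zeta)/2>\alpha_1$ and $(1+\zeta)\alpha_1<1/2$. Consequently
\begin{equation}\label{eq:noise}
\int_{s_*}^1|N_r|\,\varpi(dr)\le Cn(\alpha+d^{-c}).
\end{equation}
For $r\ge1$, \eqref{eq:cell} gives $|N_r|\le Cn$. Note that $\varpi([1,\infty))=1+\alpha$.

\smallskip
\emph{Part (a).} Take $\alpha_1=\alpha$, $q_1=q$, $\Lambda=1$ and $\theta=1/2$. Then $K$ and $M$ depend only on $p$ and $q$. Suppose that $x\in\mathcal X$ has $\delta=\delta(x)\le\lambda^{-2M-2}$, so that $x$ is admissible. Take $v=\sigma\one_U$ and $L=1$. The rank-one part of $B$ contributes to $H_{\kappa,z}[v]$ the amount
\[
\frac\lambda n\sum_{i,j\in U}\kappa(z_i-z_j)-\frac\lambda n\sum_{i\in U}\sigma_i\sum_j\sigma_j\kappa(z_i-z_j).
\]
The first term is at least $\lambda n(2K)^{-\alpha}/4$. For $i\in U$,
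\[
\frac1n\Big|\sum_j\sigma_j\Delta_r(z_i-z_j)\Big|\le\min(2\delta,Kr^{1-\zeta})\le C\sqrt\delta\,\min(1,r)^{(1-\zeta)/2}.
\]
So the second term has modulus at most $C\lambda\sqrt\delta\,n\le Cn$. With the bounds on $N_r$, this gives $H_{\kappa,z}[v]\ge(c\lambda-C)n$. On the other hand $F(x)\le35n$ by \eqref{eq:crude}, so \eqref{eq:upper} gives $H_{\kappa,z}[v]\le Cn$. The constants do not depend on $\lambda$, and we have a contradiction for large $\lambda$. This proves (a), with any sufficiently large $C_0\ge2M+2$.

\smallskip
\emph{Part (b).} Let $\eta_1>0$, and let constants depend on $\lambda$ as well. Take $L$ and a vector $v^0$ from Lemma~\ref{lem:gauss} with tolerance $\eta_1$. By \eqref{eq:cell}, setting at most $\theta n$ entries of $v^0$ to zero changes its quadratic form by at most $C'L^2n(\lambda\theta+\sqrt\theta+d^{-1/2})$, where $C'$ is absolute. Fix $\theta$ so that this is less than $\eta_1n$ for large $d$. Apply Proposition~\ref{prop:reg} with this $\theta$ and with $\alpha_1=1/4$, $q_1=3$, $\Lambda=\lambda$. Every $x\in\mathcal X$ is admissible, and $K$ does not depend on $p$, $q$ or $\varepsilon$. The vector $v=v^0\one_U$ satisfies $v^\top Bv\ge(\Theta(\lambda)-2\eta_1)n$.

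For $s_*\le r\le1$, the rank-one part of $H_{\Delta_r,z}[v]$ is $O(nr^{3/4})$ by (i). So these scales contribute $O(n(\alpha+d^{-c}))$ in total. For $r\ge1$ we claim that
\begin{equation}\label{eq:large}
|H_{\Delta_r,z}[v]-v^\top Bv|\le Cn(r^{-1/4}+d^{-1/2}).
\end{equation}
For every position of the grid, the sum $\sum_{i\sim j}B_{ij}(v_iv_j-v_i^2)$ is $O(n)$, and so is $v^\top Bv$. We may therefore assume $r>K^2$. With probability at least $1-2/\sqrt r$, one cell contains $[-\sqrt r,\sqrt r]$. This cell contains the values of all nodes of $U$, and the set $O$ of nodes outside it has size at most $n/\sqrt r$. Since $B\one=0$, the sum then equals $v^\top Bv+\sum_iv_i^2\sum_{j\in O}B_{ij}$. Now \eqref{eq:cell} gives \eqref{eq:large}.

Integrating, we find $H_{\kappa,z}[v]\ge v^\top Bv-Cn(\alpha+d^{-c})$, with $C$ independent of $p$, $q$ and $\varepsilon$. If $\gamma$ is small and $d$ is large, \eqref{eq:upper} yields
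\begin{equation}\label{eq:value}
F(x)\ge(\Theta(\lambda)-4\eta_1)n .
\end{equation}
By \eqref{eq:energy} with $\lambda'=\lambda$, the maximum of $F$ is at most $(\Theta(\lambda)+\eta_1)n$. For $1\le\lambda'<\lambda$, \eqref{eq:energy}, \eqref{eq:E} and \eqref{eq:value} give
\[
\ov(x)^2+C\alpha\ge\frac{\Theta(\lambda)-\Theta(\lambda')-5\eta_1}{\lambda-\lambda'}
=1-\frac1{\lambda\lambda'}-\frac{5\eta_1}{\lambda-\lambda'} .
\]
Choose first $\lambda'$ close to $\lambda$, then $\eta_1$ small, and then $\gamma$ small.
\end{proof}

Both parts apply to the quotient $r_p^*$ of \cite{TMH}, because $q=p/(p-1)$ tends to $2$ with $p$.

\subsection{Comparison with the linear spectral approach}
Theorem~\ref{thm:main}(b) is false at $p=q=2$. This is the known effect of high degrees \cite{Krz}, and we include the short argument.

\begin{proposition}
Let $p=q=2$, and fix $\lambda$ and $d$. Then $\ov(x)\to0$ in probability, uniformly over the local maximizers $x$ of \eqref{prob}.
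\end{proposition}

\begin{proof}
These points are the leading eigenvectors of $B$. For each fixed $k$, with high probability two components of $G$ are stars with $k$ leaves. By interlacing, the largest eigenvalue $\beta$ of $B$ is then at least $\sqrt{k/d}$. Also $\|B\sigma\|_2\le2\|\mathbf d\|_2/\sqrt d=O(\sqrt n)$. Hence $\ov(x)=|x^\top B\sigma|/(n\beta)=O(1/\beta)$.
\end{proof}

Thus an arbitrarily small decrease of the exponent raises the squared overlap from $0$ to nearly $1-\lambda^{-2}$ or more, once the degree is large in terms of $p$.

\subsection{Exponents below $3/2$}
The experiments in \cite{CRT} use $p=1.4$, which Theorem~\ref{thm:main} does not cover. For all $1<p<2$, a simpler argument applies to points that are maximal in a neighbourhood of fixed size.

\begin{proposition}
Let $1<p<2\le q<\infty$ and $0<r<1$. There are $c,C>0$, depending only on $p$ and $q$, such that the following holds for $\lambda\ge Cr^{-\alpha}$ and large degree. If $x\in\Sq$ has $F(x)>0$ and maximizes $F(y)/\|y\|_q^p$ over $\|y-x\|_\infty\le r$, then $\delta(x)\ge c$.
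\end{proposition}

\begin{proof}
By \eqref{eq:lagr}, $\Phi(x+r\sigma)+\Phi(x-r\sigma)\le2\Phi(x)$. The corresponding second difference of $F$ is $-\frac12\sum_{\sigma_i\ne\sigma_j}B_{ij}k(x_i-x_j)$, where
\[
k(t)=|t+2r|^p+|t-2r|^p-2|t|^p=\int_0^\infty2(1-\cos2r\omega)\cos(\omega t)\,\nu(d\omega).
\]
This is a mixture of cosines of total mass $2(2r)^p$. By \eqref{eq:cell}, $W$ contributes at most $Cr^pn$ in modulus. Next, $k(t)\ge4p(p-1)r^2(|t|+2r)^{-\alpha}$, and the mean of $|x_i-x_j|$ over pairs with $\sigma_i\ne\sigma_j$ is at most $2$. By Jensen's inequality, the rank-one part contributes at least $c\lambda r^2n$. The second difference of the penalty is at most $\mu(q-1)r^2\sum_i(|x_i|+1)^{q-2}\le Cr^2F(x)$. So $F(x)\ge(c\lambda-Cr^{-\alpha})n$, and \eqref{eq:crude} completes the proof.
\end{proof}

\section{Description of the ascent method}\label{sec:alg}
Theorem~\ref{thm:main} applies to all almost stable points above a low level. An algorithm therefore needs only a starting point above that level and the two moves of Lemma~\ref{lem:ascent}. Alternating gradient steps and curvature steps is a standard idea, used for instance in \cite{MMMO}. We count operations on real numbers, including powers. Condition \eqref{S2} is a semidefiniteness test, so symmetric elimination either verifies it or returns a violating vector. In Algorithm~\ref{alg}, $\theta_0$ is a small absolute constant and $\sign(0)=1$.

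\begin{algorithm}[h]
\caption{Second-order ascent for $TV_Q^p$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\xi$ uniformly from $\{\pm1\}^n$ and set $\xi'=\sign(B\xi)$
\STATE Independently for each $i$, set $x_i=\xi'_i$ with probability $\theta_0$, and $x_i=\xi_i$ otherwise
\STATE Perform steps 1--2 a total of $n$ times and keep the $x$ with the largest $F(x)$
\WHILE{$x$ is not almost stable}
\STATE Compute $w$ as in Lemma~\ref{lem:ascent}
\STATE Replace $x$ by the better of $x\pm n^{-a}w$, rescaled to $\Sq$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $3/2<p<2\le q<\infty$. There is an absolute $\varepsilon_0>0$ such that, for large degree, Algorithm~\ref{alg} stops after polynomially many operations at an almost stable point with $F(x)\ge\varepsilon_0n$. Its output therefore satisfies the conclusions of Theorem~\ref{thm:main}, under the hypotheses stated there on $\lambda$, $p$ and $q$.
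\end{theorem}

\begin{proof}
With high probability all degrees are at most $\log n$, and half of them are at least $d/2$. Then $\sum_i|B_{ii}|=o(n)$, and $B_{ij}\ge1/(2\sqrt d)$ on edges. Fix such a graph, satisfying also \eqref{eq:cell}. Khintchine's inequality gives $\E\|B\xi\|_1\ge n/8$, and \eqref{eq:cell} gives $\xi'^\top B\xi'\ge-Cn$. So the vector produced in step 2 satisfies
\[
\E\,x^\top Bx\ge\tfrac14\theta_0(1-\theta_0)n-C\theta_0^2n-o(n)\ge cn .
\]
Since $x^\top Bx\le(\lambda+C)n$, one trial has $x^\top Bx\ge cn/2$ with probability at least $c'/\lambda$. Sign vectors lie in $\Sq$ and have $F(x)=2^{p-2}x^\top Bx$. Hence $F(x)\ge\varepsilon_0n$ after step 3, with high probability. By Lemma~\ref{lem:ascent}, each iteration increases $F$ by at least $n^{-2a}/(8d)$. By \eqref{eq:crude}, there are at most $24\lambda d\,n^{2a+1}$ iterations.
\end{proof}

In case (a), one of the level sets of the output is correlated with $\sigma$. In case (b), a bound $\ov(x)\ge b>0$ yields a single partition by the usual rounding. Let $\bar x$ be $x$ clipped at $\pm2/b$, so that $|\av{\sigma\bar x}|\ge b/2$. Put $i$ in $S$ independently with probability $\frac12+\frac b4\bar x_i$. Then, with high probability, $S$ classifies a fraction at least $\frac12+\frac{b^2}8-o(1)$ of the nodes correctly.

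\section{Conclusions}\label{sec:concl}
We showed that, for $3/2<p<2$, local maximization of the smooth modularity total variation detects planted communities in networks of large bounded degree. As $p$ and $q$ approach $2$, it does so down to the Kesten--Stigum threshold. The inequality $p<2$ neutralizes the nodes of high degree in Lemma~\ref{lem:energy}. The inequality $p>3/2$ makes the curvature $|t|^{p-2}$ locally square integrable, which lets us control the nearly tied edges.

Several questions remain. We have not proved that the exponent $3/2$ is sharp, and we have not excluded local maximizers of value $o_d(1)\,n\sqrt d$. The bound in Theorem~\ref{thm:main}(a) weakens as $\lambda$ grows, which is presumably an artifact of the proof. The box $q=\infty$ and the active-set method of \cite{CRT} are not covered, and our step size was chosen for the proof rather than for practical speed.

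\appendix
\section{Detailed analysis of the nonlinear eigenvector equation}\label{app}
This appendix proves Proposition~\ref{prop:reg}. We round a solution to a lattice and compare the number of lattice points with the probability that one of them nearly solves the equation. This is the pattern of the net arguments of Rudelson and Vershynin for linear eigenvectors \cite{RV}. The difficulty here is that the rounding error depends on the concentration that we want to exclude. If the entries have local density $D$, the error grows by a factor $D^\alpha$ per node. However, the number of candidate vectors shrinks by a factor $D$ per node, and this gain is the larger one.

In the appendix, $c$ and $C$ depend only on $\alpha_1$, $q_1$ and $\Lambda$. In particular they do not depend on $M$, $\theta$, $\lambda$, $p$ or $\varepsilon$. The threshold $d_0$ may depend on all of these.

\subsection{Rounding the equation}
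Let $\psi(t)=\sign(t)|t|^{1-\alpha}$ and $f_i(w)=-\sum_jB_{ij}\psi(w_i-w_j)$, so that $\nabla F=pf$. Let $x$ be admissible. For large $d$, \eqref{S1} and \eqref{eq:tau} give
\begin{equation}\label{eq:eig}
\sum_i|f_i(z)-h(z_i)|\le ns_*,\qquad
h(t)=\frac{\mu\,\sign(m+\tau t)\,|m+\tau t|^{q-1}}{p\,\tau^{1-\alpha}} .
\end{equation}
By \eqref{eq:crude} and \eqref{eq:alt} we have $\mu\le C$. So $h$ is $\ell^C$-Lipschitz on $[-\ell-1,\ell+1]$ for every $\ell\ge2$.

For an integer $\ell\ge2$ put $s=2^{-\ell}$ and $y^\ell=s\lfloor z/s\rfloor$. By \eqref{eq:tau} there is an integer $R\ge1$, independent of $d$, $n$ and $x$, such that the entries with $|z_i|>R$ contribute at most $1/4$ to $\av{|z|^{2-2\alpha}}=1$. The entries with $|z_i|<1/2$ contribute at most $1/2$. Hence $y^\ell$ belongs to the deterministic set
\[
\mathcal Y_\ell=\Big\{y\in(s\Z)^n:\ 0\text{ is a median of }y,\ \av{|y|}\le2,\
\av{|y|^{2-2\alpha}\one_{\{1/4\le|y|\le R\}}}\ge\tfrac1{16}\Big\}.
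\]
For a vector $y\in(s\Z)^n$ at level $\ell$, define
\[
D_i=D_i(y)=\max\Big(1,\ \sup_{r\ge s}\frac{\rho_i^y(r)}r\Big)\in[1,2^\ell],\qquad
\cA(y)=\av{\log_2D(y)} .
\]
For every $r>0$, the fraction of nodes $j$ with $\max(|y_i-y_j|,s)\le r$ is at most $D_ir$. Therefore
\begin{equation}\label{eq:square}
\frac1n\sum_j\max(|y_i-y_j|,s)^{-2\alpha}\le\int_0^1\Big(\frac u{D_i}\Big)^{-2\alpha}du=\frac{D_i^{2\alpha}}{1-2\alpha}.
\end{equation}
Finally, put $\Gamma_\ell=\ell$ if $2^\ell\le\lambda^M$, and $\Gamma_\ell=\lambda\ell$ otherwise.

\begin{lemma}\label{lem:round}
For large degree, the following holds for every admissible $x$ and every $2\le\ell\le\ell_*$. With $y=y^\ell$, all but $3n/\ell$ nodes satisfy
\[
|y_i|\le\ell,\qquad|f_i(y)-h(y_i)|\le\Gamma_\ell^C\,sD_i^\alpha .
\]
\end{lemma}

\begin{proof}
If $|a-b|\le t$, then $|\psi(a)-\psi(b)|\le Ct\max(|a|,t)^{-\alpha}$. For $k\ge\ell$ we have $\max(|y^k_i-y^k_j|,2^{-k})\ge2^{\ell-k-1}\max(|y_i-y_j|,s)$. So the increments
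\[
P^k_{ij}=\psi(y_i^{k+1}-y_j^{k+1})-\psi(y_i^k-y_j^k),
\]
whose sum over $k\ge\ell$ is $\psi(z_i-z_j)-\psi(y_i-y_j)$, satisfy
\begin{equation}\label{eq:incr}
|P^k_{ij}|\le Cs\,2^{-(k-\ell)/2}\max(|y_i-y_j|,s)^{-\alpha}.
\end{equation}
Write $f_i(z)-f_i(y)=e_i+e_i'$, where $e_i$ comes from $W$ and $e_i'$ from the rank-one part of $B$.

A matrix $(u_iP^k_{ij})$ with $u\in\{0,\pm1\}^n$ is determined by $u$ and $y^{k+1}$. As $\av{|y^{k+1}|}\le2$, there are at most $e^{Ckn}$ such matrices, so \eqref{eq:bern} applies. Given $D\ge1$, take $u_i=\sign(e_i)$ if $D_i\le D$, and $u_i=0$ otherwise. Using \eqref{eq:square}, \eqref{eq:incr} and $s^{-\alpha}\le\sqrt d$, we get
\[
\sum_{i:\,D_i\le D}|e_i|\le CnsD^\alpha\sum_{k\ge\ell}k\,2^{-(k-\ell)/2}\le Cn\ell sD^\alpha .
\]
Taking $D=1,2,4,\dots,2^\ell$ shows that $\sum_i|e_i|D_i^{-\alpha}\le Cn\ell^2s$.

Next, \eqref{eq:square} and \eqref{eq:incr} give $|e_i'|\le C\lambda sD_i^\alpha$. This suffices if $\lambda\le\Lambda$ or $2^\ell>\lambda^M$. In the remaining case, $s\ge\lambda^{-M}$ and $\delta(x)\le\lambda^{-2M-2}$. For $|y_i|\le\ell$, the vectors $\psi(z_i-z)$ and $\psi(y_i-y)$ are monotone functions of $x$ with mean square at most $C\ell^2$. So \eqref{eq:mono} gives $|e_i'|\le C\lambda\ell\sqrt{\delta(x)}\le C\ell s$.

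At most $2n/\ell$ nodes have $|y_i|>\ell$. By \eqref{eq:eig} and Markov's inequality, at most $n/\ell$ nodes have $|e_i|+|f_i(z)-h(z_i)|>C\ell^3sD_i^\alpha$. The Lipschitz bound on $h$ finishes the proof.
\end{proof}

\subsection{A small ball estimate}
Let $\cQ(X,b)=\sup_t\Pr(t\le X\le t+b)$. Adding an independent variable to $X$ does not increase $\cQ$. Let $X_1,\dots,X_k$ be independent, and let $\widetilde X_j$ be the difference of two independent copies of $X_j$. Esseen's inequality \cite{Ess} (see also \cite[Proposition 3]{EGZ}) states that
\begin{equation}\label{eq:ess}
\cQ\Big(\sum_jX_j,b\Big)\le Cb\Big(\sum_j\E\min(|\widetilde X_j|,b)^2\Big)^{-1/2}.
\end{equation}
If the $X_j$ are identically distributed and $\cQ(X_1,b)\le1/2$, Kesten's inequality \cite{Kes} gives
\begin{equation}\label{eq:kes}
\cQ\Big(\sum_jX_j,b\Big)\le\frac{C\,\cQ(X_1,b)}{\sqrt k}.
\end{equation}

Put $\ell'=\ell-\lceil\log_2\sqrt d\rceil$ and $b=2^{-\ell'}$, so that $s\sqrt d\le b\le2s\sqrt d$. For $y\in\mathcal Y_\ell$ and $\ell'\ge2$, let $y'=b\lfloor y/b\rfloor$, and let $\cA'(y)=\cA(y')$, computed at level $\ell'$. If $\ell'<2$, let $\cA'(y)=0$.

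\begin{lemma}\label{lem:ball}
Let $d$ and then $n$ be large, let $10\le\ell\le\ell_*$, and let $y\in\mathcal Y_\ell$. There is a set $T=T(y)$ of at most $4n/\ell$ nodes with the following property. If $i\notin T$, $|y_i|\le\ell$, $g\in\R$, and $T'\subseteq T$ omits at most $n/d$ nodes of $T$, then
\[
X=\sum_{j\in T'}A_{ij}\big(g-\psi(y_i-y_j)\big)\quad\text{satisfies}\quad\cQ(X,b)\le\ell^C4^{\cA'(y)}s .
\]
\end{lemma}

\begin{proof}
Let $N=\lceil n/\ell\rceil$. Let $T_1$ consist of the $N$ nodes with smallest entries of $y$ and the $N$ nodes with largest entries. If $\ell'\ge2$, Markov's inequality shows that at least $n/4$ nodes have both $|y_j|\le8$ and $D_j(y')\le4^{\cA'(y)}$. Let $T_2$ consist of $N$ of them. If $\ell'<2$, let $T_2=\emptyset$. Put $T=T_1\cup T_2$.

The numbers $\xi_j=g-\psi(y_i-y_j)$ increase with $y_j$, so $\xi^\circ=g-\psi(y_i)$ is a median of them. At least half of them thus have $|\xi_j|\ge|\xi^\circ|$. If $|y_j|\ge1/4$, then
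\[
|\xi_j-\xi^\circ|\ge(1-\alpha)|y_j|(\ell+|y_j|)^{-\alpha}\ge c\,\ell^{-1/2}|y_j|^{1-\alpha}.
\]
The definition of $\mathcal Y_\ell$ now gives
\[
\av{\min(|\xi|,R)^2}\ge\tfrac16\av{\min(|\xi-\xi^\circ|,R)^2}\ge c/\ell .
\]
The $N$ largest values of $|\xi_j|$ are attained on $T_1$. Hence, for large $d$,
\[
\sum_{j\in T'}\min(|\xi_j|,R)^2\ge\frac{cn}{\ell^2}-\frac{R^2n}d\ge\frac{cn}{2\ell^2}.
\]
Applying \eqref{eq:ess} at width $\max(b,R)$ gives $\cQ(X,b)\le C\ell\max(b,R)/\sqrt d$. If $b<R$, then $\ell\ge\log_2(\sqrt d/R)\ge R$ for large $d$. So in all cases
\begin{equation}\label{eq:coarse}
\cQ(X,b)\le C\ell^2\max(b,1)/\sqrt d .
\end{equation}
This proves the lemma if $\ell'<2$.

Let $\ell'\ge2$. An interval of length $b$ contains $y_j$ for at most $2b\,4^{\cA'(y)}n$ nodes of $T_2$. On $[-8,8]$, the function $t\mapsto g-\psi(y_i-t)$ has slope at least $c/\ell$. So an interval of length $b$ contains $\xi_j$ for at most $C\ell b\,4^{\cA'(y)}n$ nodes of $T_2$. Also $|T_2\cap T'|\ge n/(2\ell)$.

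For $j\in T_2\cap T'$, replace $A_{ij}$ by a Poisson variable with the same mean. This costs $O(d^2/n)$ in total variation. The sum over these $j$ becomes a compound Poisson variable of rate at least $d/(4\ell)$. Its jumps have concentration function at width $b$ at most
\[
\chi=C\ell^2b\,4^{\cA'(y)} .
\]
If $\chi\le1/2$, condition on the number of jumps and use \eqref{eq:kes}. This gives $\cQ(X,b)\le C\chi\sqrt{\ell/d}+e^{-cd/\ell}+O(d^2/n)$. If $\chi>1/2$, then \eqref{eq:coarse} gives $\cQ(X,b)\le C\ell^2\chi/\sqrt d$. Since $b\le2s\sqrt d$ and $s\ge d^{-3/2}$, either bound proves the lemma.
\end{proof}

\subsection{Counting the approximate solutions}

\begin{lemma}\label{lem:count}
For fixed $\ell\ge2$ and large $n$, $\ \sum_{y\in\mathcal Y_\ell}\prod_i\big(sD_i(y)\big)\le(C\ell)^n$.
\end{lemma}

\begin{proof}
A vector in $\mathcal Y_\ell$ takes $O(\sqrt{n/s})$ distinct values. So there are $e^{o(n)}$ possible empirical distributions $\pi$ of its entries. Given $\pi$, we have $D_i(y)\le D_\pi(y_i)$, where
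\[
D_\pi(t)=1+2\sum_{r\in\{s,2s,4s,\dots,1\}}\frac{\pi([t-r,t+r])}r .
\]
For each such $r$, $\sum_{t\in s\Z}s\,\pi([t-r,t+r])/r\le3$. Since $\sum_i|y_i|\le2n$, the vectors with distribution $\pi$ contribute at most
\[
e^{2n}\Big(\sum_{t\in s\Z}sD_\pi(t)e^{-|t|}\Big)^n\le(C\ell)^n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Let $10\le\ell\le\ell_*$ and $y\in\mathcal Y_\ell$. With $g(t)=\sum_jd_j\psi(t-y_j)/\vol G$, we have
\[
f_i(y)=\frac1{\sqrt d}\sum_jA_{ij}\big(g(y_i)-\psi(y_i-y_j)\big).
\]
The functions $g$ and $h$ depend on the graph, but only their values on the finite set $s\Z\cap[-\ell,\ell]$ matter. Let $\mathcal G$ be the set of all functions from this set to $n^{-2}\Z\cap[-n^2,n^2]$. Its size is polynomial in $n$.

Let $\Omega_y$ be the event that there are $\tilde g,\tilde h\in\mathcal G$ and $I\subseteq V\setminus T(y)$, with $|I|\ge n-7n/\ell$, such that every $i\in I$ satisfies $|y_i|\le\ell$ and
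\begin{equation}\label{eq:event}
\Big|\frac1{\sqrt d}\sum_jA_{ij}\big(\tilde g(y_i)-\psi(y_i-y_j)\big)-\tilde h(y_i)\Big|\le2\Gamma_\ell^C\,sD_i^\alpha .
\end{equation}
Here $C$ is the constant of Lemma~\ref{lem:round}. By that lemma, for large degree, $\Omega_{y^\ell}$ occurs for every admissible $x$.

Fix $y,\tilde g,\tilde h,I$, and reveal all pairs except those between $T$ and $V\setminus T$. The events \eqref{eq:event}, for $i\in I$, are then independent. Each one confines a variable $X$ of Lemma~\ref{lem:ball} to a union of $\Gamma_\ell^CD_i^\alpha$ intervals of length $b$. So it has probability at most $\Gamma_\ell^C4^{\cA'(y)}sD_i^\alpha$. Extending the product from $I$ to $V$ costs a factor at most $s^{-7n/\ell}=2^{7n}$. Sum over $\tilde g,\tilde h,I$, and use $D_i^\alpha\le D_i\cdot D_i^{-1/2}$. This gives
\begin{equation}\label{eq:first}
\Pr(\Omega_y)\le\Big(\Gamma_\ell^C\,4^{\cA'(y)}\,2^{-\cA(y)/2}\Big)^n\prod_i(sD_i).
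\end{equation}

\smallskip
\emph{Property (i).} By \eqref{eq:first} and Lemma~\ref{lem:count}, with high probability $\Omega_y$ fails for all $y$ with $\cA(y)>4\cA'(y)+C\log\Gamma_\ell$. This holds simultaneously for the finitely many levels $\ell$. For $y=y^\ell$ we have $y'=y^{\ell'}$. At most three applications of $\ell\mapsto\ell'$ lead from any level below level $10$, where $\cA\le\ell$ trivially. Since $\Gamma_\ell$ increases with $\ell$, every admissible $x$ satisfies
\begin{equation}\label{eq:entropy}
\cA(y^\ell)\le C\log\Gamma_\ell\qquad(2\le\ell\le\ell_*).
\end{equation}

Let $\ell_1\ge2$ be a power of two. Let $\mathcal L$ consist of $\ell_*$ and the powers of two in $[\ell_1,\ell_*]$. Discard a node $i$ if $\log_2D_i(y^\ell)>\zeta\ell/2$ for some $\ell\in\mathcal L$. By \eqref{eq:entropy} and Markov's inequality, the discarded fraction is at most
\[
C\sum_{\ell\in\mathcal L}\frac{\log\Gamma_\ell}\ell\le C\Big(\frac{\log\ell_1}{\ell_1}+\frac1M\Big).
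\]
Choose $\ell_1$ and $M$ so that this is at most $\theta/4$. For $s_*\le r\le1$, the smallest $\ell\in\mathcal L$ with $2^{-\ell}\le r$ is at most $\max(\ell_1,2\log_2(1/r))$. A remaining node therefore satisfies
\[
\rho_i^z(r)\le\rho_i^{y^\ell}(2r)\le2rD_i(y^\ell)\le2^{1+\ell_1}r^{1-\zeta}.
\]
For $r>1$ the resulting bound on $\rho_i^z(r)$ is trivial. Discard also the at most $\theta n/4$ nodes with $|z_i|>4/\theta$. Then (i) holds with $K=\max(2^{1+\ell_1},4/\theta)$.

\smallskip
\emph{Property (ii).} Take $\ell=\ell_*$. For large $d$ we have $\Gamma_\ell\le\ell^2$. For $y\in\mathcal Y_\ell$ let
\[
J=\{i\notin T(y):D_i\le d^{\zeta/2}\}.
\]
Call a pair $\{i,j\}$ \emph{close} if $i\in J$ and $|y_i-y_j|\le2s_*$. Each $i\in J$ lies in at most $2s_*d^{\zeta/2}n\le4d^{-1-\zeta/2}n\le n/d$ close pairs. So the expected number of close edges is at most $6d^{-\zeta/2}n$. By Chernoff's bound, the event $\Omega_y'$ that there are at least $\theta n/8$ close edges has probability at most $(Cd^{-\zeta/2}/\theta)^{\theta n/8}$.

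The bound \eqref{eq:first} remains valid after conditioning on the close pairs. Indeed, for each $i\notin T$, this conditioning reveals at most $n/d$ of the pairs between $i$ and $T$, and Lemma~\ref{lem:ball} allows us to omit them. By Lemma~\ref{lem:count},
\[
\sum_{y:\ \cA'(y)\le C\log\ell}\Pr(\Omega_y\cap\Omega_y')\le\Big(\ell^{C'}\big(Cd^{-\zeta/2}/\theta\big)^{\theta/8}\Big)^n .
\]
Since $\ell\le2\log_2d$, this tends to zero as $n\to\infty$ when $d$ is large. By \eqref{eq:entropy}, the sum includes the vector $y^{\ell_*}$ of every admissible $x$. So each such vector has fewer than $\theta n/8$ close edges.

Discard their endpoints, which are at most $\theta n/4$ nodes. Discard also $V\setminus J$. By \eqref{eq:entropy} and Markov's inequality, it has at most $4n/\ell+Cn(\log\ell)/\ell\le\theta n/4$ nodes. Since $|z_i-z_j|\le s_*$ implies $|y_i-y_j|\le2s_*$, the remaining nodes satisfy (ii). In total we have discarded at most $\theta n$ nodes.
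\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BBV} A.~S. Bandeira, N. Boumal, V. Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. COLT, 2016.
\bibitem{OGP} S. Bhamidi, D. Gamarnik, R. van der Hofstad, N. Litvak, P. Pra{\l}at, F. Skerman, Y. Tousinejad. The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911, 2026.
\bibitem{BC} P.~J. Bickel, A. Chen. A nonparametric view of network models and Newman--Girvan and other modularities. \emph{PNAS} 106, 2009.
\bibitem{BLM} C. Bordenave, M. Lelarge, L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 2018.
\bibitem{BBTB} Z. Boyd, E. Bae, X.-C. Tai, A.~L. Bertozzi. Simplified energy landscape for modularity using total variation. arXiv:1707.09285, 2017.
\bibitem{CDF} M. Capitaine, C. Donati-Martin, D. F\'eral. The largest eigenvalues of finite rank deformation of large Wigner matrices. \emph{Ann. Probab.} 37, 2009.
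\bibitem{Cha} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{CKMS} V. Cohen-Addad, A. Kosowski, F. Mallmann-Trenn, D. Saulpic. On the power of Louvain in the stochastic block model. NeurIPS, 2020.
\bibitem{CRT} A. Cristofari, F. Rinaldi, F. Tudisco. Total variation based community detection using a nonlinear optimization approach. arXiv:1907.08048, 2019.
\bibitem{DMS} A. Dembo, A. Montanari, S. Sen. Extremal cuts of sparse random graphs. \emph{Ann. Probab.} 45, 2017.
\bibitem{DM} D. Dong, T. McKenzie. Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802, 2026.
\bibitem{EGZ} Yu.~S. Eliseeva, F. G\"otze, A.~Yu. Zaitsev. Estimates for the concentration functions in the Littlewood--Offord problem. arXiv:1203.6763, 2012.
\bibitem{Ess} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308, 1968.
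\bibitem{FP} D. F\'eral, S. P\'ech\'e. The largest eigenvalue of rank one deformation of large Wigner matrices. \emph{Comm. Math. Phys.} 272, 2007.
\bibitem{HLPB} H. Hu, T. Laurent, M.~A. Porter, A.~L. Bertozzi. A method based on total variation for network modularity optimization using the MBO scheme. arXiv:1304.4679, 2013.
\bibitem{Kes} H. Kesten. A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions. \emph{Math. Scand.} 25, 133--144, 1969.
\bibitem{Krz} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a, P. Zhang. Spectral redemption: clustering sparse networks. arXiv:1306.5550, 2013.
\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D.~X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. STOC, 2014.
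\bibitem{MMMO} S. Mei, T. Misiakiewicz, A. Montanari, R.~I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. arXiv:1703.08729, 2017.
\bibitem{MS} A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. STOC, 2016.
\bibitem{MNS1} E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{MNS2} E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38, 2018.
\bibitem{Newman} M.~E.~J. Newman. Finding community structure in networks using the eigenvectors of matrices. \emph{Phys. Rev. E} 74, 2006.
\bibitem{NG} M.~E.~J. Newman, M. Girvan. Finding and evaluating community structure in networks. \emph{Phys. Rev. E} 69, 2004.
\bibitem{RV} M. Rudelson, R. Vershynin. No-gaps delocalization for general random matrices. \emph{Geom. Funct. Anal.} 26, 2016.
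\bibitem{SR} G.~J. Sz\'ekely, M.~L. Rizzo. Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143, 2013.
\bibitem{TMH} F. Tudisco, P. Mercado, M. Hein. Community detection in networks via nonlinear modularity eigenvectors. \emph{SIAM J. Appl. Math.} 78, 2018. arXiv:1708.05569.
\bibitem{WDJ} P. Wang, M. D\'iaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
\end{thebibliography}

\end{document}
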